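\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[Optimal partial regularity with delay in the control]
{Smooth stochastic control problems with delay in the control whose value
function is $C^{1,1}$ but not $C^2$ in the present state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the regularity of the value function of discounted control problems
for linear stochastic equations with distributed delays in the state and in
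the control. For Lipschitz costs and large enough discount we prove a
weak-norm Lipschitz estimate left open by de Feo. If the cost is also
semiconcave and the noise is nondegenerate, the value function is locally
$C^{1,1}$ in the present state. Our main result is that this cannot be
improved to $C^2$. Consider a scalar equation with nondegenerate additive
noise, whose drift is an affine function of the present and past control with
nonnegative weights. For every nonzero delay kernel, every discount and every
compact nowhere dense set $E\subset\R$, we construct a bounded, nonconvex
$C^\infty$ cost for which the second derivative of the value function is
discontinuous at all points of $E$. A variant gives the same phenomenon in a
time-to-build model with linear investment cost and a smooth convex-concave
production function.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the controlled delay equation in $\R^n$
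\begin{equation}\label{eq:sdde}
dy(t)=\Big[a_0y(t)+b_0(u(t))+\int_{-d}^0\big(a_1(\xi)y(t+\xi)
+p_1(\xi)u(t+\xi)\big)d\xi\Big]dt+\sigma_0(u(t))\,dW(t)
\end{equation}
and the minimization of $\E\int_0^\infty e^{-\rho t}l(y(t),u(t))\,dt$. De Feo
\cite{dF} lifted this problem to $X=\R^n\times L^2([-d,0];\R^n)$, following
Vinter and Kwong \cite{VK}. He showed that the value function $V(x_0,x_1)$ is
the unique viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation.
That equation contains second derivatives only in the present state $x_0$. If
the noise is nondegenerate and the data are smooth, one may therefore expect
$V$ to be $C^2$ in $x_0$, as it is without delays.

In \cite{dF} even one derivative in $x_0$ is left open. The missing ingredient,
identified in \cite[Remark 5.6]{dF}, is a Lipschitz estimate for $V$ in a weak
norm $|\cdot|_{-1}$. Theorem \ref{th:pos} supplies it when $l$ is Lipschitz in
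$y$ and $\rho$ is large enough. It also shows that $V$ is locally $C^{1,1}$ in
$x_0$ if, moreover, $l$ is semiconcave in $y$ and the noise is nondegenerate for
one value of the control. The proof is short.

The main purpose of the paper is to show that the regularity stops there.
Consider the scalar equation
\begin{equation}\label{eq:scalar}
dy(t)=\Big[\beta+bu(t)+\int_{-d}^0p_1(\xi)u(t+\xi)\,d\xi\Big]dt+dW(t),
\qquad u(t)\in[-1,1].
\end{equation}
Let $\rho>0$, let $p_1\ge0$ be nonzero, and let
$b\ge-\int_{-d}^0e^{\rho\xi}p_1(\xi)d\xi$, for instance $b\ge0$. Given a compact
nowhere dense set $E\subset\R$, possibly of positive measure, Theorem
\ref{th:main} provides a bounded $C^\infty$ cost, with bounded derivatives, such
that
\[
\text{$D^2_{x_0}V(\cdot,0)$ has an essential discontinuity at every point of $E$.}
\]
Near these points it does not even have vanishing mean oscillation. The kernel
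may be smooth and arbitrarily small, and the past control is constant. For
$p_1=0$, by contrast, $D^2_{x_0}V(\cdot,0)$ is locally Lipschitz for all such
costs.

The following computation motivates the construction, although the proofs do
not use it. Let $a$ be the coordinate along which the control moves the lifted
state. When $p_1\neq0$ this is not the direction of the noise. At small scales
the HJB equation resembles $\frac12w_{xx}-|w_a|=-\gamma$, with $\gamma>0$.
Besides $w=-\gamma|a|$, this equation has the tilted solutions
\[
w=-\gamma|a-\xi x|-\tfrac12\gamma\xi^2e^{-2|a-\xi x|/\xi^2},
\qquad w_{xx}(x,0)=-2\gamma e^{-2|x/\xi|}.
\]
As the tilt $\xi$ tends to zero, the spike of $w_{xx}$ becomes thinner but keeps
its height. We first find a cost for which two optimal controls coexist for
every $x_0$, which corresponds to $\xi=0$. We then perturb it to create
infinitely many spikes. The difficulty is that each spike affects $V$
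everywhere, and this effect can overwhelm the smaller ones. We collect all
these interactions in a smoothing operator and cancel them exactly by a fixed
point argument on the cost.

We recall the closest earlier work. With delays only in the state,
$C^{1,\alpha}$ regularity in $x_0$ is due to de Feo, Federico and
\'Swi\c{e}ch \cite{dFFS}, and it is used to construct feedbacks in \cite{dFS}.
Full $C^{1,1}$ regularity in Hilbert spaces is proved in \cite{dFSW} under
assumptions of convexity type. Our passage from semiconcavity and
nondegeneracy to partial $C^{1,1}$ regularity follows Lions \cite{L}, who
treated equations without unbounded operators. With delay in the control,
\cite{FT} proves a directional $C^1$ result for a deterministic problem. For
finite horizon and additive noise, Gozzi and Masiero obtain regular solutions
by partial smoothing, first for running costs independent of the state
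\cite{GM1} and then under a range condition on a space of trajectories
\cite{GM2} (see Remark \ref{rem:GM}). Related methods are applied to Volterra
equations in \cite{BdF}.

On the negative side, Dong and Wang \cite{DW} disprove Schauder estimates in
the diffusive variables for linear kinetic equations whose data have no
regularity in the remaining variables. In our examples the data can all be
smooth, and the singularities are created by the optimization. States with two
optimal controls go back to Skiba \cite{S} in deterministic growth theory, and
conservation laws with viscosity in only some directions are studied in
\cite{EVZ}. We know of no earlier example in which the value function of a
delay problem with smooth data and nondegenerate noise fails to be $C^2$ in the
present state.

Section \ref{sec:setup} fixes the setting and Section \ref{sec:pos} proves the
positive result. Section \ref{sec:model} solves the reference problem. Section
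\ref{sec:dec} analyses its perturbations, and Section \ref{sec:main} completes
the construction. Section \ref{sec:appl} returns to the economic models of
\cite{dF}.

\section{Setup and assumptions}\label{sec:setup}

Controls are progressively measurable for the augmented filtration of the
finite-dimensional Brownian motion $W$, and take values in a compact set
$U\subset\R^p$. On $X$ define
\[
\A x=(a_0x_0+x_1(0),\ a_1x_0-x_1'),\qquad
D(\A)=\{x\in X:\ x_1\in W^{1,2},\ x_1(-d)=0\}.
\]
This operator generates a strongly continuous semigroup. As in
\cite[Section 4]{dF}, fix $\mu$ so large that $\tilde\A=\A-\mu$ is maximal
dissipative and invertible, and put $|x|_{-1}=|\tilde\A^{-1}x|_X$.

\begin{assumption}\label{hp:gen}
The kernels $a_1,p_1$ are square integrable, and $b_0,\sigma_0,l$ are
continuous. The function $l(\cdot,u)$ is Lipschitz, uniformly in $u$. Moreover
$\rho>2\omega_0$, where $\omega_0\ge0$ satisfies
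$|e^{t\A}|_{\mathcal L(X)}\le Ce^{\omega_0t}$.
\end{assumption}

For $x\in X$ let
\[
Y(t)=e^{t\A}x+\int_0^te^{(t-s)\A}\big(b_0(u(s)),p_1u(s)\big)ds
+\int_0^te^{(t-s)\A}\big(\sigma_0(u(s))dW(s),0\big).
\]
By \cite[Theorem 3.2]{dF}, the component $Y_0$ is the solution of
\eqref{eq:sdde} when $x_0=y(0)$ and
$x_1(\xi)=\int_{-d}^\xi(a_1(\zeta)y(\zeta-\xi)+p_1(\zeta)u(\zeta-\xi))d\zeta$.
We set
\[
J(x;u)=\E\int_0^\infty e^{-\rho t}l(Y_0(t),u(t))\,dt,\qquad V(x)=\inf_uJ(x;u).
\]
We shall use the dynamic programming principle
\begin{equation}\label{eq:dpp}
V(x)=\inf_u\E\Big[\int_0^he^{-\rho t}l(Y_0(t),u(t))\,dt+e^{-\rho h}V(Y(h))\Big],
\qquad h>0;
\end{equation}
see \cite[Chapter 2]{FGS}. Under Assumption \ref{hp:gen} it follows from the
finite horizon version, since $\E|Y(t)|_X\le C(1+|x|_X+t)e^{\omega_0t}$ uniformly
in the control.

\section{Partial $C^{1,1}$ regularity}\label{sec:pos}

The inequality $|x_0|\le C|x|_{-1}$ is false \cite[Remark 4.5]{dF}. It becomes
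true after integration along the semigroup, by the usual energy argument for
boundary traces of transport equations.

\begin{lemma}\label{lem:adm}
Under Assumption \ref{hp:gen},
$\int_0^\infty e^{-\rho t}|(e^{t\A}x)_0|^2dt\le C|x|_{-1}^2$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $w(t)=e^{t\A}\tilde\A^{-1}x\in D(\A)$, and let $\zeta(t)$ be the value of
$w_1(t)$ at $\xi=0$. Integration by parts gives
\[
\frac d{dt}|w|_X^2=2(a_0w_0+\zeta)\cdot w_0+2\langle a_1w_0,w_1\rangle_{L^2}
-|\zeta|^2\le C|w|_X^2-\tfrac12|\zeta|^2 .
\]
Multiply by $e^{-\rho t}$ and integrate. Since $\rho>2\omega_0$, we get
$\int_0^\infty e^{-\rho t}(|w|_X^2+|\zeta|^2)dt\le C|w(0)|_X^2=C|x|_{-1}^2$.
Finally, $(e^{t\A}x)_0=(\tilde\A w)_0=(a_0-\mu)w_0+\zeta$.
\end{proof}

\begin{theorem}\label{th:pos}
Let Assumption \ref{hp:gen} hold.
\begin{enumerate}[(i)]
\item There is $C$ such that $|V(x)-V(x')|\le C|x-x'|_{-1}$ for all $x,x'\in X$.
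\item Suppose also that, for some $C$, the function $l(\cdot,u)-C|\cdot|^2$ is
concave for every $u$, and that $\sigma_0(\hat u)\sigma_0(\hat u)^T$ is invertible
for some $\hat u\in U$. Then $V(\cdot,x_1)\in C^{1,1}_{loc}(\R^n)$ for every $x_1$,
and $|D^2_{x_0}V(x)|\le C'(1+|x|_X)$ for a.e.\ $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the same control, the states issued from $x$ and $x'$ differ by
$e^{t\A}(x-x')$. Hence (i) follows from Lemma \ref{lem:adm} and the
Cauchy--Schwarz inequality. In (ii), the same observation shows that
$J(\cdot;u)$ is semiconcave uniformly in $u$. Thus $D^2_{x_0}V\le C\,\mathrm{Id}$
in the sense of distributions on $\R^n$.

For $h\le1$ we have
$|e^{h\A}x-x|_{-1}=|\int_0^he^{s\A}\A\tilde\A^{-1}x\,ds|_X\le Ch|x|_X$. Under the
constant control $\hat u$, therefore,
$\E|Y(h)-x-(\sigma_0(\hat u)W(h),0)|_{-1}\le Ch(1+|x|_X)$. By \eqref{eq:dpp}
and (i),
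\[
\E V(x_0+\sigma_0(\hat u)W(h),x_1)-V(x)\ge-Ch(1+|x|_X).
\]
Dividing by $h$ and letting $h\to0$ gives
$\operatorname{Tr}(\sigma_0(\hat u)\sigma_0(\hat u)^TD^2_{x_0}V)\ge-C(1+|x|_X)$ in
distributions. So the nonnegative matrix-valued measure
$C\,\mathrm{Id}-D^2_{x_0}V$ has trace at most $C'(1+|x|_X)\,dx_0$, which
proves (ii).
\end{proof}

\section{A scalar problem with two optimal controls}\label{sec:model}

The following assumption is in force in Sections
\ref{sec:model}--\ref{sec:main}.

\begin{assumption}\label{hp:scalar}
The state equation is \eqref{eq:scalar}, with $\beta\in\R$, and $\rho>0$. The
kernel $p_1\in L^2([-d,0];\R)$ is nonnegative and nonzero, and $b\ge-\kappa$,
where $\kappa:=\int_{-d}^0e^{\rho\xi}p_1(\xi)d\xi$.
\end{assumption}

\subsection{States as curves}
We identify $(x_0,x_1)\in X$ with the bounded curve
$z(r)=x_0+\int_{-(r\wedge d)}^0x_1(\xi)d\xi$, $r\ge0$. Then $e^{t\A}$ is the left
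shift, and we may take $\omega_0=0$. From now on $x$ denotes a real number, or
the corresponding constant curve, that is, the state $(x,0)$. Put
\[
K(r)=b+\int_{-(r\wedge d)}^0p_1(\xi)d\xi,\quad k_t(r)=\int_r^{r+t}K(s)ds,\quad
k(t)=k_t(0),\quad Z(t)=\beta t+W(t).
\]
The function $K$ is bounded, uniformly continuous, nondecreasing and
nonconstant. Starting from $z$, the state at time $t$ is the curve
\begin{equation}\label{eq:curve}
r\mapsto z(t+r)+Z(t)+\int_0^tK(t-s+r)u(s)\,ds,
\end{equation}
and $y(t)$ is its value at $r=0$. In particular the constant controls $\pm1$
lead from $x$ to $x+Z(t)\pm k_t$.

\subsection{The reference cost}
Define
\[
m_0=\int_0^\infty e^{-\rho r}K(r)dr=\frac{b+\kappa}\rho\ge0,\qquad
m_1=\int_0^\infty re^{-\rho r}K(r)dr,\qquad \pi(y)=2m_0y+2\beta m_1,
\]
and let $J_0$ be the functional associated with
\[
l_0(y,u)=-y^2+\pi(y)u .
\]
The function $\pi$ is chosen so that the noise drops out of the optimization.
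For a curve $z$ set
\[
\Gamma_z(s)=\int_0^\infty e^{-\rho r}K(r)\big(z(s+r)-z(s)\big)dr,\qquad
\Gamma=\Gamma_K,\qquad\gamma=2\int_0^\infty e^{-\rho s}\Gamma(s)ds,
\]
and let $j_0^\pm(t,x)=J_0(x\pm k_t;\pm1)$.

\begin{lemma}\label{lem:model}
\begin{enumerate}[(i)]
\item $\Gamma$ is bounded, continuous and nonnegative, and
$\Gamma(0),\gamma,m_1>0$.
\item Let $t\ge0$, and extend a control $u$ by the value $\pm1$ on $[-t,0)$. Then
\[
J_0(x\pm k_t;u)-j_0^\pm(t,x)=\mathcal E_t(u):=2\E\int_0^\infty e^{-\rho s}
\int_{-t}^s\Gamma(s-s')\big(1-u(s)u(s')\big)ds'ds\ge0 .
\]
\item $j_0^+(0,x)=j_0^-(0,x)$ and $\partial_tj_0^\pm(0,x)=\mp\pi(x)-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar K(r)=\int_r^\infty e^{-\rho s}K(s)ds$. For $r>0$ we have
$K(r+\cdot)\ge K$ and $K(r+\cdot)\not\equiv K$, so
$\bar K(r)>e^{-\rho r}m_0\ge0$. By Fubini's theorem,
$\Gamma(s)=\int_0^\infty K'(s+r)\bar K(r)dr$ and $m_1=\int_0^\infty\bar K(r)dr$.
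This gives the sign assertions in (i). Boundedness and continuity are clear.

Write $y=z+Z+K*u$. Since $u(s)$ is independent of $Z(s+r)-Z(s)$,
\[
\E\int_0^\infty e^{-\rho t}(z+Z)(K*u)\,dt
=\E\int_0^\infty e^{-\rho s}u(s)\big[\Gamma_z(s)+m_0(z(s)+Z(s))+\beta m_1\big]ds.
\]
Moreover,
\[
\int_0^\infty e^{-\rho t}(K*u)^2dt
=2\int_0^\infty e^{-\rho s}u(s)\big[(\Gamma+m_0K)*u\big](s)\,ds.
\]
When we expand $l_0(y,u)$, the terms containing $m_0$ and $m_1$ cancel, and
\[
J_0(z;u)=-\E\int_0^\infty e^{-\rho s}(z+Z)^2ds
-2\E\int_0^\infty e^{-\rho s}u(s)\big[\Gamma_z(s)+(\Gamma*u)(s)\big]ds.
\]
For $z=x\pm k_t$ we have $\Gamma_z(s)=\pm\int_{-t}^0\Gamma(s-s')ds'$. This gives
(ii), and also
\[
j_0^\pm(t,x)=-\E\int_0^\infty e^{-\rho s}(x\pm k_t(s)+Z(s))^2ds
-2\int_0^\infty e^{-\rho s}\int_{-t}^s\Gamma(s-s')ds'ds,
\]
from which (iii) follows.
\end{proof}

Thus $u\equiv1$ and $u\equiv-1$ are both optimal at every constant curve.

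\subsection{Perturbed and truncated costs}
Let $e(u)=u$ if $b>-\kappa$, and $e(u)=1$ if $b=-\kappa$. For $f\in C^2(\R)$ with
$\|f\|_{C^2}\le1$ put
\[
l_f(y,u)=l_0(y,u)+e(u)f(y).
\]
This cost is affine in $u$, and we write $\pi_f(y)=\partial_ul_f(y,u)$. Let
$J_f,V_f$ be its functional and value function, and let
\[
j_f^\pm(t,x)=J_f(x\pm k_t;\pm1)
=\E\int_0^\infty e^{-\rho r}l_f\big(x+Z(r)\pm k(t+r),\pm1\big)dr .
\]
The functions $j_f^\pm$ are of class $C^{1,2}$, and $j_f^\pm-j_0^\pm$ is
$O(\|f\|_{C^2})$ together with its derivatives
$\partial_t,\partial_x,\partial_x^2$. With
$\LL=\frac12\partial_x^2+\beta\partial_x$, the Markov property gives
\begin{equation}\label{eq:j}
(\partial_t+\LL-\rho)j_f^\pm+l_f(x\pm k(t),\pm1)=0 .
\end{equation}

Fix $\chi\in C_c^\infty((-1,1);[0,1])$ with $\chi=1$ on $[-\frac12,\frac12]$. Fix a
smooth $\Psi$ with $\Psi(y)=y^2$ on $[-1,1]$, such that $\Psi''$ has compact
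support and zero integral, is nonnegative on $(-\infty,2]$ and is nonpositive on
$[2,\infty)$. For $L\ge1$ let
\[
l_{f,L}(y,u)=-L^2\Psi(y/L)+2\beta m_1u+\chi(y/L)\big(2m_0yu+e(u)f(y)\big),
\]
with value function $V_{f,L}$. This cost is Lipschitz in $y$, so
\eqref{eq:dpp} applies to it, and it equals $l_f$ for $|y|\le L/2$. Uniformly in
$f$ and $L$,
\[
|l_{f,L}|\le C(1+y^2),\qquad|\partial_yl_{f,L}|\le C(1+|y|),\qquad
|\partial_y^2l_{f,L}|\le C.
\]
Since $|y(t)|\le\|z\|_\infty+|Z(t)|+t\|K\|_\infty$ for every control, the following
properties hold for the functionals, uniformly in the control, and hence for
their infima.
\begin{enumerate}
\item[(V1)] $V_{f,L}$ is Lipschitz for the supremum norm of curves. On bounded
sets the Lipschitz constant can be taken independent of $f,L$.
\item[(V2)] $a\mapsto V_{f,L}(z+aK)-C_2a^2$ is concave, with $C_2>0$ independent
of $z,f,L$.
\item[(V3)] $V_{f,L}\to V_f$ as $L\to\infty$, uniformly in $f$ and in bounded $z$.
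\item[(V4)] $|V_{f,L}-V_{g,L}|\le\|f-g\|_\infty/\rho$.
\end{enumerate}

Fix a compact interval $I$, and write $I_i=I+[-i,i]$ and $Q=[0,2]\times I_5$. For
$\eps\in(0,1]$ choose $L=L(\eps)$ so large that, for all $(t,x)\in Q$ and all $f$,
\[
|x|+|k(t)|\le L/2,\qquad|V_{f,L}(x\pm k_t)-V_f(x\pm k_t)|\le\eps^2 .
\]
Until the last step of the proof of Theorem \ref{th:main} we assume
$\|f\|_{C^2}\le\eps$ and abbreviate
\[
V=V_{f,L(\eps)},\qquad v(x)=V(x),\qquad v^\pm(t,x)=V(x\pm k_t),\qquad
R^\pm=j_f^\pm-v^\pm .
\]

\begin{lemma}\label{lem:small}
As $\eps\to0$, we have $\|R^\pm\|_{L^\infty(Q)}=O(\eps)$ and
$\|R^\pm\|_{L^1(Q)}=o(\eps)$, uniformly in $\|f\|_{C^2}\le\eps$.
\end{lemma}

\begin{proof}
By the choice of $L$ we may replace $V$ with $V_f$. Lemma \ref{lem:model}(ii)
then gives $R^\pm(t,x)=\sup_u\{D(u)-\mathcal E_t(u)\}\ge0$, where $D(u)$ is the
difference between the contributions of the term $e(u)f(y)$ under the controls
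$\pm1$ and $u$. We have
\[
|D(u)|\le2\eps/\rho,\qquad|D(u)|\le C\eps\,\delta(u),\qquad\text{where }
\delta(u):=\E\int_0^\infty e^{-\rho s}|u(s)\mp1|\,ds .
\]
This proves the first estimate. It also shows that only controls with
$\mathcal E_t(u)\le2\eps/\rho$ matter.

Fix $h>0$ such that $\Gamma\ge\Gamma(0)/2$ on $[0,2h]$, and let $t\ge h$. Put
$d_i=\E\int_{ih}^{(i+1)h}|u\mp1|ds$, so that $d_{-1}=0$. Since
$|u(s)-u(s')|\le1-u(s)u(s')$, integration over two consecutive intervals gives
\[
hd_i\le hd_{i-1}+e^{\rho(i+1)h}\mathcal E_t(u)/\Gamma(0),\qquad i\ge0 .
\]
As also $d_i\le2h$, it follows that $\delta(u)\to0$ when $\mathcal E_t(u)\to0$,
uniformly in $t\ge h$. Hence $R^\pm=o(\eps)$ uniformly on $Q\cap\{t\ge h\}$. Since
$h$ can be arbitrarily small, the second estimate follows.
\end{proof}

\section{Decomposition of the value function}\label{sec:dec}

\subsection{The defect of the constant controls}
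For a curve $z$ and $a\in\R$ define
\[
\Delta(z,a)=V(z+aK)-V(z)+a\pi_f(z(0)).
\]
By (V1) there is $C_1$, independent of $\eps$ and $f$, such that
$|\Delta(x\pm k_t,a)|\le C_1|a|/2$ for $t\le3$, $x\in I_6$, $|a|\le1$. For all $z$
we have $|\Delta(z,a)|\le C_\eps(1+|z(0)|)|a|$. By (V2),
\begin{equation}\label{eq:sc}
\Delta(z,\pm a)\ge a\big(\Delta(z,\pm t)/t-C_2t\big),\qquad0\le a\le t,\ t>0 .
\end{equation}

Let $\alpha\in\{-1,0,1\}$ and $z_h=x+Z(h)+\alpha k_{t+h}$. By \eqref{eq:curve}, the
state at time $h$ issued from $x+\alpha k_t$ is
\[
z_h+\int_0^hK(h-s+\cdot)(u(s)-\alpha)ds=z_h+K\int_0^h(u(s)-\alpha)ds+o(h)
\]
in the supremum norm, uniformly in $u$. The cost is Lipschitz in $y$ and affine
in $u$. Hence \eqref{eq:dpp} gives, for fixed $\eps,f$ and uniformly in
$(t,x)\in Q$,
\begin{equation}\label{eq:exp}
V(x+\alpha k_t)=h\,l_f(x+\alpha k(t),\alpha)+e^{-\rho h}\E V(z_h)
+\inf_u\E\,\Delta\Big(z_h,\int_0^h(u-\alpha)ds\Big)+o(h).
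\end{equation}
For each fixed $r>0$, the event $|Z(h)|>r$ contributes $o(h)$ to the last
expectation, uniformly in $u$.

\begin{lemma}\label{lem:q}
In the interior of $Q$, the distribution $q^\pm:=-(\partial_t+\LL-\rho)R^\pm$ is a
function with $0\le q^\pm\le C_1$. It vanishes on every open subset on which
$\Delta(x\pm k_t,\mp a)\ge0$ for all $a\in[0,t]$.
\end{lemma}

\begin{proof}
The function $j_f^\pm$ satisfies the analogue of \eqref{eq:exp}, with
$\alpha=\pm1$, without the infimum term. Therefore
\[
\frac{R^\pm(t,x)-e^{-\rho h}\E R^\pm(t+h,x+Z(h))}h
=-\frac1h\inf_u\E\,\Delta(z_h,\mp a)+o(1),
\]
where $a=\int_0^h(1\mp u)ds\in[0,2h]$. The left side tends to $q^\pm$ in
distributions, because $R^\pm$ is continuous and of quadratic growth in $x$. The
infimum is at most $0$, as we may take $u\equiv\pm1$, and it is at least
$-C_1h-o(h)$. On compact subsets of an open set as in the statement it is at
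least $-o(h)$.
\end{proof}

\subsection{Smooth part and remainder}
Let $\tau\in(0,\frac12]$, to be fixed below. For $r>0$ put
\[
g(r,w)=e^{-\rho r}\,\frac{\mathbb P(Z(r)\in dw)}{dw},\qquad
g_0(r,w)=g(r,w)\chi(r/\tau)\chi(w/r^{1/3}),
\]
and let both functions vanish for $r\le0$. For $0<r<\tau/2$, the difference
$g-g_0$ is nonzero only where $|w|\ge r^{1/3}/2$. There the Gaussian density and
all its derivatives vanish faster than any power of $r$. Hence
$g-g_0\in C^\infty(\R^2)$.

The function $g$ is a fundamental solution of
$\mathcal P=\partial_r-\frac12\partial_w^2+\beta\partial_w+\rho$, the formal adjoint
of $-(\partial_t+\LL-\rho)$. So
\[
\theta:=\mathcal P(g-g_0)=\delta_{(0,0)}-\mathcal Pg_0
\]
is smooth and supported in $[0,\tau]\times[-1,1]$. On $[0,1]\times I_3$ define
\[
\Theta R(t,x)=\iint\theta(r,w)R(t+r,x+w)\,dr\,dw,\qquad
S^\pm=j_f^\pm-\Theta R^\pm,\qquad N^\pm=S^\pm-v^\pm .
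\]
For every $i$,
\begin{equation}\label{eq:theta}
\|\Theta R\|_{C^i([0,1]\times I_3)}\le C(i,\tau)\|R\|_{L^1(Q)} .
\end{equation}
Since $N^\pm=R^\pm-\Theta R^\pm$, we have
\begin{equation}\label{eq:N}
N^\pm(t,x)=\iint g_0(r,w)\,q^\pm(t+r,x+w)\,dr\,dw\ge0 .
\end{equation}
For $t>0$ this follows from the definition of $\theta$ by mollifying $R^\pm$. It
extends to $t=0$ by continuity, because $g_0\in L^1$ and $q^\pm$ is bounded.

Let $\bar S(x)$ and $\bar N(x)$ be the averages of $S^\pm(0,x)$ and $N^\pm(0,x)$
over the two signs, and let $\phi(x)=S^+(0,x)-S^-(0,x)$. Since $v^\pm(0,\cdot)=v$,
we have $\phi=N^+(0,\cdot)-N^-(0,\cdot)$ and
\begin{equation}\label{eq:dec}
v=\bar S-\bar N,\qquad\bar N=\tfrac12|\phi|+\min\{N^+(0,\cdot),N^-(0,\cdot)\} .
\end{equation}
The goal of this section is to show that $\bar N=O(\nu^2)$ at a point where
$\phi$ crosses zero with slope $\nu$ and no curvature.

\subsection{Choice of the constants}
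Set
\[
\Lambda=\frac2\gamma,\qquad\eta=\frac\gamma{1000},\qquad
\lambda=\frac\eta{8(1+|\beta|)},\qquad M=\max\{128C_1\Lambda^2,1/\eta\}.
\]
We fix $\tau\le\eta/(2C_2)$ so that, for all sufficiently small $\eps$, the
following hold for $\|f\|_{C^2}\le\eps$ and $(t,x)\in[0,2\tau]\times I_3$:
\begin{gather}
|V(x\pm(k_t-tK))-v(x)|\le\eta t,\qquad|V(x\pm tK)-v^\pm(t,x)|\le\eta t,
\label{eq:T1}\\
|\pi_f(x\pm k(t))-\pi(x)|\le\eta,\qquad
|\partial_tS^\pm(t,x)\pm\pi(x)+\gamma|\le\eta,\label{eq:T2}\\
(\LL-\rho)\bar S(x)+l_f(x,0)\ge\gamma-\eta,\qquad
\bar N(x)<\min\{\lambda,\tau/(8\Lambda)\}.\label{eq:T3}
\end{gather}
This is possible for the following reasons. For small $\tau$, \eqref{eq:T1} holds
uniformly in $\eps,f$, by (V1) and $\|k_t-tK\|_\infty=o(t)$. By Lemma
\ref{lem:model}(iii) we can also arrange that \eqref{eq:T2} holds with
$\pi,j_0^\pm,\eta/2$ in place of $\pi_f,S^\pm,\eta$. This fixes $\tau$. By Lemma
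\ref{lem:small} and \eqref{eq:theta}, the functions $\pi_f-\pi$ and $N^\pm$ are
then $O(\eps)$, and so is $S^\pm-j_0^\pm$ together with its derivatives
$\partial_t,\partial_x,\partial_x^2$. Finally, \eqref{eq:j} and Lemma
\ref{lem:model}(iii) give $(\LL-\rho)j_0^\pm(0,x)+l_0(x,0)=\gamma$.

In the rest of this section $\eps$ is small enough for
\eqref{eq:T1}--\eqref{eq:T3} to hold.

\subsection{Estimates for the remainder}
The first lemma says that, once a constant control has been used for a time
$\Lambda N^\pm(0,x)$, there is no immediate gain in leaving it.

\begin{lemma}\label{lem:lock}
For $t\in[0,\tau]$ and $x\in I_2$,
\[
N^\pm(t,x)\le C_1\int_0^\tau\mathbb P\Big(|Z(r)|^3\le r,\
t+r\le\Lambda N^\pm(0,x+Z(r))\Big)dr .
\]
\end{lemma}

\begin{proof}
Let $0<t<2\tau$ and let $x$ be interior to $I_3$. By \eqref{eq:T2} and
$N^\pm(t,x)\ge0$,
\[
v(x)-v^\pm(t,x)\ge S^\pm(0,x)-S^\pm(t,x)-N^\pm(0,x)
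\ge(\gamma\pm\pi(x)-\eta)t-N^\pm(0,x).
\]
With \eqref{eq:T1} and \eqref{eq:T2} this gives
$\Delta(x\pm k_t,\mp t)\ge(\gamma-3\eta)t-N^\pm(0,x)$. By \eqref{eq:sc},
\[
\Delta(x\pm k_t,\mp a)\ge a\big(\gamma-4\eta-N^\pm(0,x)/t\big),\qquad0\le a\le t .
\]
The right side is nonnegative on the open set of such $(t,x)$ with
$t>\Lambda N^\pm(0,x)$. By Lemma \ref{lem:q}, $q^\pm=0$ on that set. It remains to
insert this and $q^\pm\le C_1$ into \eqref{eq:N}.
\end{proof}

\begin{lemma}\label{lem:touch}
Suppose that $\omega$ is $C^2$, that $\bar N-\omega$ has a local maximum at
$x\in I_2$, and that $\LL\omega(x)\le\eta$. Then for each $t\in(0,\tau]$, at least
one of the two signs satisfies
\[
N^\pm(0,x)\le N^\pm(t,x)+7\eta t .
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails for both signs. By \eqref{eq:T1} and
\eqref{eq:T2},
\begin{align*}
\Delta(x,\pm t)&\ge v^\pm(t,x)-v(x)\pm t\pi(x)-2\eta t\\
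&\ge-(\gamma+3\eta)t+N^\pm(0,x)-N^\pm(t,x)>-(\gamma-4\eta)t .
\end{align*}
By continuity, $\Delta(x',\pm t)>-(\gamma-4\eta)t$ for $x'$ near $x$. For these
$x'$, \eqref{eq:sc} gives $\Delta(x',a)\ge-(\gamma-3\eta)|a|$ whenever $|a|\le t$.
So \eqref{eq:exp} with $\alpha=0$ yields
\[
v(x)\ge h\,l_f(x,0)+e^{-\rho h}\E v(x+Z(h))-(\gamma-3\eta)h+o(h).
\]
The function $v$ is Lipschitz, and $v-(\bar S-\omega)$ has a local minimum at $x$.
Dividing by $h$, letting $h\to0$ and using \eqref{eq:T3}, we obtain the
contradiction
\[
0\ge l_f(x,0)+(\LL-\rho)\bar S(x)-\LL\omega(x)+\rho\bar N(x)-\gamma+3\eta\ge\eta .
\qedhere
\]
\end{proof}

\begin{prop}\label{prop:barrier}
Let $x_*\in I_1$ and $0<\nu\le\lambda$. Suppose that
$|\phi(x)|\le\nu|x-x_*|+\lambda|x-x_*|^3$ for $|x-x_*|\le1$. Then
\[
\bar N(x)\le\omega(x):=\nu\sqrt{M^2\nu^2+(x-x_*)^2}+\lambda|x-x_*|^3
\qquad\text{for }|x-x_*|\le2 .
\]
\end{prop}

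\begin{proof}
Suppose that the maximum of $\bar N-\omega$ over $[x_*-2,x_*+2]$ is positive, and
let it be attained at $x$. Since $\bar N<\lambda$, we have $|x-x_*|<1$. Thus
$x\in I_2$ and
\[
\LL\omega(x)\le\frac1{2M}+3\lambda+4|\beta|\lambda\le\eta,\qquad
\bar N(x)>\omega(x)\ge M\nu^2 .
\]
For $|w|\le1$ we have $\omega(x+w)\le4\omega(x)+\nu|w|+4\lambda|w|^3$. By
maximality,
\[
N^\pm(0,x+w)\le2\bar N(x+w)\le8\bar N(x)+2\nu|w|+8\lambda|w|^3 .
\]
Take $t=8\Lambda\bar N(x)$, which lies in $(0,\tau]$ by \eqref{eq:T3}. On the event
in Lemma \ref{lem:lock},
\[
r\le2\Lambda\nu|Z(r)|+8\Lambda\lambda r
\le2\Lambda\nu|W(r)|+2\Lambda\lambda(|\beta|+4)r\le2\Lambda\nu|W(r)|+r/2 .
\]
Hence $r\le4\Lambda\nu|W(r)|$ on that event. By Brownian scaling, for both signs,
\[
N^\pm(t,x)\le C_1\int_0^\infty\mathbb P\big(r\le16\Lambda^2\nu^2W(1)^2\big)dr
=16C_1\Lambda^2\nu^2\le\tfrac18\bar N(x).
\]
Moreover $7\eta t=\frac{112}{1000}\bar N(x)\le\frac18\bar N(x)$. Lemma
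\ref{lem:touch} now gives $\min_\pm N^\pm(0,x)\le\frac14\bar N(x)$. Since
$|\phi(x)|\le\omega(x)<\bar N(x)$, \eqref{eq:dec} implies
$\bar N(x)\le\frac34\bar N(x)$. This contradicts $\bar N(x)>0$.
\end{proof}

\section{The value function need not be $C^2$ in the present state}
\label{sec:main}

The function $\phi$ depends on $f$ nonlinearly, through the value function.
Nevertheless it can be prescribed.

\begin{prop}\label{prop:fix}
For every sufficiently small $\eps$ there is $\eps'>0$ with the following
property. For every $\phi_*\in C^\infty(I_3)$ with $\|\phi_*\|_{C^8}\le\eps'$, there
is a periodic $f\in C^\infty(\R)$ with $\|f\|_{C^2}\le\eps$ for which $\phi=\phi_*$
on $I_2$.
\end{prop}

\begin{proof}
\emph{Step 1.} By Lemma \ref{lem:model}(iii), the map
$Tf:=j_f^+(0,\cdot)-j_f^-(0,\cdot)$ is linear in $f$. It is the convolution with a
finite measure, and it multiplies $e^{i\xi x}$ by
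\[
\hat T(\xi)=\int_0^\infty e^{-(\rho+\xi^2/2-i\beta\xi)r}
\big(e(1)e^{i\xi k(r)}-e(-1)e^{-i\xi k(r)}\big)dr .
\]
Since $|k(r)|\le\|K\|_\infty r$, the function $\hat T$ is real analytic. Substitute
$r=s/\xi^2$ and use dominated convergence and $k'(0)=b$. As $|\xi|\to\infty$,
\[
\xi^2\hat T(\xi)\to4\quad\text{if }b>-\kappa,\qquad
\xi^3\hat T(\xi)\to8ib\neq0\quad\text{if }b=-\kappa .
\]
So $\hat T$ has finitely many real zeros. Choose a period $P>|I_4|$ such that
$\hat T$ vanishes at no nonzero frequency $\xi$ of the $P$-periodic functions. At
these frequencies $|\hat T(\xi)|\ge c|\xi|^{-3}$.

Given a function $\psi$ on $I_3$, multiply it by a fixed smooth cutoff that
equals $1$ on $I_2$ and is supported inside $I_3$. Make its integral zero by
subtracting a multiple of a fixed bump supported in $I_4\setminus I_3$. Extend
the result $P$-periodically, and divide its Fourier coefficients at nonzero
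frequencies by $\hat T$. This defines a linear operator $\mathcal R$, bounded from
$C^{i+5}(I_3)$ to the $P$-periodic $C^i$ functions for every $i\ge0$, with
$T\mathcal R\psi=\psi$ on $I_2$.

\emph{Step 2.} On the set of $P$-periodic $f$ with $\|f\|_{C^2}\le\eps$ define
\[
\mathcal F(f)=\mathcal R\big[\phi_*+\Theta(R^+-R^-)(0,\cdot)\big].
\]
The parameter $L=L(\eps)$ does not depend on $f$. Hence $\mathcal F$ is continuous
in $C^2$, by (V4) and \eqref{eq:theta}. By Lemma \ref{lem:small} and
\eqref{eq:theta},
\[
\|\mathcal F(f)\|_{C^3}\le C\eps'+o(\eps)\le\eps
\]
if $\eps$, and then $\eps'$, is small. So $\mathcal F$ maps this closed convex set
into a compact subset of itself, and Schauder's theorem gives a fixed point $f$.
It is smooth, because $\phi_*$ and $\Theta R^\pm$ are. On $I_2$ we have
$\phi=Tf-\Theta(R^+-R^-)(0,\cdot)=\phi_*$.
\end{proof}

We call $F$ \emph{convex-concave} if, for some $y_*$, it is convex on
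$(-\infty,y_*]$ and concave on $[y_*,\infty)$.

\begin{theorem}\label{th:main}
Let Assumption \ref{hp:scalar} hold and let $I$ be a compact interval. There is
$c>0$ with the following property. For every nonempty compact nowhere dense set
$E\subset I$ there is a cost
\[
l(y,u)=G(y)u-F(y),\qquad F',G'\in C_c^\infty(\R),
\]
with $F$ nondecreasing and convex-concave, whose value function $v=V(\cdot,0)$
belongs to $C^{1,1}_{loc}(\R)$ and satisfies
\begin{equation}\label{eq:osc}
\inf_{a\in\R}\frac1{|B_i|}\int_{B_i}|v''(x)-a|\,dx\ge c\qquad\text{for all }i.
\end{equation}
Here the $B_i$ are pairwise disjoint intervals, and every neighbourhood of every
point of $E$ contains infinitely many of them. In particular, every
representative of $v''$ is discontinuous at every point of $E$.

If $b=-\kappa$, then $G$ is the constant $2\beta m_1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the choice of $\phi$.} Fix $\eps$ so small that
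\eqref{eq:T1}--\eqref{eq:T3} and Proposition \ref{prop:fix} apply, and that
$|(\chi(\cdot/L)f)''|\le1$ whenever $\|f\|_{C^2}\le\eps$ and $L\ge1$.

Since $E$ is compact and nowhere dense, for each integer $j\ge2$ there is a
finite subset of $\R\setminus E$ at Hausdorff distance less than $1/j$ from $E$.
Enumerate the union of these sets, without repetitions, as $(x_i)_{i\ge1}$. Its
set of accumulation points is exactly $E$, so each $x_i$ is isolated. Choose
pairwise disjoint intervals $(x_i-r_i,x_i+r_i)\subset I_1\setminus E$, with
$r_i\le1$, and set
\[
\phi_*(x)=\sum_i\nu_i(x-x_i)\,\chi\Big(\frac{x-x_i}{r_i}\Big).
\]
Take $\nu_i>0$ so small that $128M\nu_i\le r_i$ and that the $i$-th term has
$C^{i+8}$ norm at most $2^{-i}\min\{\eps',\lambda\}$. Then $\phi_*$ is smooth and
$\|\phi_*\|_{C^8}\le\min\{\eps',\lambda\}$. Let $f$ be given by Proposition
\ref{prop:fix}. By Theorem \ref{th:pos}, the function $v$ associated with
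$l_{f,L}$ is in $C^{1,1}_{loc}$.

\emph{Step 2: second differences.} At $x_i$ we have $\phi=\phi''=0$ and
$\phi'=\nu_i\le\lambda$. By Taylor's formula, Proposition \ref{prop:barrier}
applies with $x_*=x_i$ and $\nu=\nu_i$. Together with \eqref{eq:dec} it gives
\[
\tfrac12\nu_i|w|\le\bar N(x_i+w)\le M\nu_i^2+\nu_i|w|+\lambda|w|^3,
\qquad|w|\le r_i/2 .
\]
Write $D_h\psi=(\psi(x_i+h)+\psi(x_i-h)-2\psi(x_i))/h^2$, and let $h_i=4M\nu_i$ and
$H_i=64M\nu_i$. Then
\[
D_{h_i}\bar N\ge\frac{4M\nu_i^2-2M\nu_i^2}{16M^2\nu_i^2}=\frac1{8M},\qquad
D_{H_i}\bar N\le\frac{130}{4096M}+2\lambda H_i .
\]
The function $\bar S$ is smooth and $H_i\to0$. After discarding finitely many
indices we therefore have
\[
D_{H_i}v-D_{h_i}v\ge\frac1{16M}.
\]
Let $B_i=[x_i-H_i,x_i+H_i]$. Both second differences are averages of $v''$
against probability densities supported in $B_i$ and bounded by
$1/h_i=32/|B_i|$. Their difference is thus at most
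$32|B_i|^{-1}\int_{B_i}|v''-a|\,dx$, for any $a$. This proves \eqref{eq:osc} with
$c=1/(512M)$, which does not depend on $E$.

\emph{Step 3: the form of the cost.} Starting from the constant curve $x$, every
control satisfies
\[
\E\int_0^\infty e^{-\rho t}\big(y(t)-m_0u(t)\big)dt=x/\rho+\beta/\rho^2 .
\]
Let $c_0=\int_{-\infty}^0\Psi''$. Replacing $l_{f,L}$ with
$l=l_{f,L}-c_0L(y-m_0u)$ changes $v$ by an affine function, so \eqref{eq:osc}
persists.

Write $l=G(y)u-F(y)$. The function $G$ is smooth and constant outside $[-L,L]$,
and it equals $2\beta m_1$ if $b=-\kappa$. The function $F$ is
$L^2\Psi(y/L)+c_0Ly$, minus $\chi(y/L)f(y)$ when $b=-\kappa$. Hence $F'$ has
compact support. By the choice of $\Psi$ and $\eps$, we have $F''\ge0$ on
$(-\infty,2L]$ and $F''\le0$ on $[2L,\infty)$. It follows that $F'\ge0$.
\end{proof}

\begin{remark}
By \eqref{eq:osc}, $v''$ has neither bounded variation nor vanishing mean
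oscillation in any neighbourhood of a point of $E$. If $E$ has positive measure,
no representative of $v''$ is Riemann integrable on $I_1$. The cost is not convex
in $y$, and the theorem makes no claim about convex problems.
\end{remark}

\begin{remark}\label{rem:GM}
The range condition of \cite[Hypothesis 2.19]{GM2} does not hold here. For
\eqref{eq:scalar}, observed through the present state, the noise generates only
constant curves. That condition would require $K(t+\cdot)$ to be constant for all
$t>0$, that is, $p_1=0$.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Advertising dynamics}
Consider the goodwill equation of \cite[Section 6.1]{dF} without forgetting and
with additive noise:
\[
dy(t)=\Big[b_0u(t)+\int_{-d}^0p_1(\xi)u(t+\xi)d\xi\Big]dt+\sigma_0dW(t),
\qquad u(t)\in[0,\bar u],
\]
where $b_0\ge0$, $0\le p_1\in L^2$ and $\sigma_0,\bar u,\rho>0$. Let $v$ be the
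value as a function of $y(0)$, when past spending is constant and equal to
$\bar u/2$.

\begin{corollary}
The function $v$ is $C^2$ for every cost $l(y,u)$ that is smooth and bounded with
all its derivatives if and only if $p_1=0$.
\end{corollary}

\begin{proof}
If $p_1\ne0$, the substitutions $u=\frac{\bar u}2(1+\tilde u)$ and
$y=\sigma_0\tilde y$ lead to Assumption \ref{hp:scalar}, and Theorem
\ref{th:main} applies. If $p_1=0$, then $v$ is a viscosity solution of
\[
\tfrac12\sigma_0^2v''=\rho v-\min_{u\in[0,\bar u]}\{b_0uv'+l(\cdot,u)\}.
\]
By Theorem \ref{th:pos} it is $C^{1,1}_{loc}$. The equation therefore holds
almost everywhere, and its right side is locally Lipschitz.
\end{proof}

\subsection{Investment with time-to-build}
In the model of \cite[Section 6.2]{dF} the profit is separable in capital and
investment. Let $0\le p_1\in L^2$ be nonzero and let $\sigma_0,\bar u,\rho>0$. We
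take the instantaneous effect of investment to be
$b_0(u)=\kappa(\bar u-u)\ge0$, so that investing slows current growth before it
pays off:
\[
dy(t)=\Big[\kappa(\bar u-u(t))+\int_{-d}^0p_1(\xi)u(t+\xi)d\xi\Big]dt
+\sigma_0dW(t),\qquad u(t)\in[0,\bar u].
\]

\begin{corollary}
For every compact nowhere dense set $E\subset\R$ there are a unit price $c_1>0$
and a smooth, bounded, nonnegative, nondecreasing, convex-concave production
function $F$ with the following property. When past investment equals
$\bar u/2$, the maximal profit
\[
\sup_u\E\int_0^\infty e^{-\rho t}\big(F(y(t))-c_1u(t)\big)dt
\]
is a $C^{1,1}_{loc}$ function of the initial capital, and its second derivative
is essentially discontinuous at every point of $E$.
\end{corollary}

\begin{proof}
We may assume $E\neq\emptyset$. The same substitutions give \eqref{eq:scalar},
with kernel $\frac{\bar u}{2\sigma_0}p_1$, with equality in the condition on $b$,
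and with $\beta=\frac{\bar u}{2\sigma_0}(\kappa+\|p_1\|_{L^1})>0$. Apply Theorem
\ref{th:main} to the set $E/\sigma_0$. The function $G$ is the constant
$2\beta m_1$, which is positive by Lemma \ref{lem:model}(i). Take
$c_1=2G/\bar u$, rescale $F$, and add a constant to make it nonnegative.
\end{proof}

\end{document}
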